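# A Gauss–Hermite Staircase for the Noise Tolerance of Monotone Stochastic Gradient Barker Schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient Barker dynamics (SGBD) uses a minibatch gradient only to choose the sign of each increment. For Gaussian gradient noise with standard deviation $\tau$, Mauri and Zanella showed that unbiased sign choices require a step-size with $\sigma\tau\le4\phi(0)\approx1.596$. We study the noise produced by actually subsampling $n=\lfloor N^\beta\rfloor$ of $N$ observations, and ask when the invariant distribution has the same large-sample limit as the posterior. We work in fixed dimension with a flat prior and smooth concave log-likelihoods, whose scores are whitened, have all moments and satisfy Cramér's condition.

Among flipping rules that are monotone functions of the standardized minibatch gradient, the largest value of $\sigma\tau$ that works for all such models is exactly $4/\sum_i\{w_i/\phi(\xi_i)\}$. Here $(\xi_i,w_i)$ is the Gauss–Hermite quadrature with $\max\{1,3\lfloor 1/(2\beta)\rfloor-1\}$ nodes. The tolerance is $1.596$ for $\beta>1/2$, drops to $0.968$ at $\beta=1/2$ and to $0.536$ at $\beta=1/4$, and tends to zero with $\beta$. An explicit step function attains it. In contrast, if the scores are skewed and $\beta<1/2$, all three existing versions of SGBD become asymptotically singular to the posterior at every fixed value of $\sigma\tau$.

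## 1 INTRODUCTION

Stochastic gradient Langevin dynamics (SGLD; Welling and Teh, 2011) is linear in the minibatch gradient, so an unbiased gradient gives an unbiased drift. Linearity also makes the algorithm sensitive to large gradients. Stochastic gradient Barker dynamics (SGBD; Mauri and Zanella, 2024), which builds on Livingstone and Zanella (2022), avoids this by drawing the size of each increment in advance and letting the gradient influence only its sign. The lattice scheme of Mensch et al. (2026) has the same form.

The price is that gradient noise no longer averages out. Mauri and Zanella analyze this effect for symmetric noise, and in most detail for Gaussian noise of standard deviation $\tau$. They propose a corrected and an extreme flipping rule, and they prove that no rule is unbiased for an increment $z$ once $|z|\tau>4\phi(0)$, where $\phi$ is the standard normal density.

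Gaussianity is motivated by the central limit theorem. However, with minibatches of size $n$ from $N$ observations, the normal approximation has error of order $n^{-1/2}$, while the signal-to-noise ratio of the gradient in the bulk of the posterior is of order $(n/N)^{1/2}$. The error is thus larger than the signal when $n\ll\sqrt N$.

We determine what this does to the noise tolerance. We call a scheme *correct* if its invariant distribution has the same Bernstein–von Mises limit as the posterior. We consider the regular models of Condition 1 below, polynomially growing $n=o(N)$, and rules that see the data only through the minibatch gradient divided by its standard deviation at the mode. In this setting we prove three results.

1. If the scores are skewed and $n=o(\sqrt N)$, then vanilla, corrected and extreme SGBD miss the mode by order $\sqrt N/n$ posterior standard deviations. This happens at every fixed value of $\sigma\tau$, however small.
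2. The exact tolerance of monotone rules is an infinite staircase in $\log n/\log N$. Its top step is $4\phi(0)$, attained by the extreme rule. The lower steps are attained by new rules that jump at the zeros of a Hermite polynomial.
3. Non-monotone rules of polynomially bounded variation also lose tolerance at $n\asymp\sqrt N$, and their tolerance also tends to zero with $\log n/\log N$.

It is known that sign-based optimizers can be biased because they follow medians instead of means (Karimireddy et al., 2019; Chen et al., 2020). The median of an average is displaced by order $1/n$ (Hall, 1980), and a $\sqrt N$ block size appears for this reason in the theory of median-of-means estimators (Minsker, 2019). In sampling, Zhou and Chen (2026) study the drift shift caused by taming a noisy gradient, and Mensch et al. (2026) remark that clipping their flipping probability can cause bias. Our asymptotic regime is that of Negrea et al. (2022), whose limits for SGLD involve the gradient noise only through its covariance. To our knowledge, no earlier work gives a lower bound over flipping rules under subsampling noise, or identifies the optimal rules.

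Section 2 defines the models and schemes. Section 3 states the results, and Section 4 discusses their scope. Proofs are in the supplement.

## 2 BACKGROUND

### 2.1 Models and minibatches

Let $y_1,y_2,\dots$ be i.i.d. with law $P$. The target is $\pi_N(\theta)\propto e^{g(\theta)}$ on $\mathbb R^d$, where $g(\theta)=\sum_{i=1}^N\ell(y_i,\theta)$ and $d$ is fixed.

**Condition 1 (Regular model).**

(i) Each $\ell(y,\cdot)$ is concave and $C^2$. Moreover $\|\nabla\ell(y,\theta)\|+\|\nabla^2\ell(y,\theta)\|\le L(y)$ for all $\theta$, where $L(y)$ has finite moments of all orders.

(ii) At some $\theta_0$, the score $\nabla\ell(y,\theta_0)$ has mean zero and covariance $I_d$, and $J=-\mathbb E\nabla^2\ell(y,\theta_0)$ is positive definite.

(iii) There is a closed ball $\Theta_0$ centred at $\theta_0$ such that, for all $j$ and $t_0>0$,
$$\sup_{\theta\in\Theta_0}\sup_{|t|\ge t_0}\big|\mathbb E\, e^{\mathrm it\,\partial_j\ell(y,\theta)}\big|<1 .$$

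Part (i) holds, for example, for logistic regression when the covariates have all moments. The covariance in (ii) can be arranged by linear preconditioning, and it removes the separate problem of correlated noise. Part (iii) is Cramér's condition, which excludes lattice scores.

Under Condition 1, almost surely, $g$ has a unique maximizer $\hat\theta$ for large $N$, and the posterior law of $\sqrt N(\theta-\hat\theta)$ converges to $\mathcal N(0,J^{-1})$ (Lemma 1). We write $\gamma_j=\mathbb E[(\partial_j\ell(y,\theta_0))^3]$ for the skewness of the scores.

**Condition 2 (Minibatches).** The indices $I_1,\dots,I_n$ are drawn uniformly from $\{1,\dots,N\}$ with replacement. Also $n=o(N)$, and $n\ge N^\zeta$ for some $\zeta>0$ and all large $N$.

The gradient estimate is $\hat\partial_jg(\theta)=\frac Nn\sum_{i=1}^n\partial_j\ell(y_{I_i},\theta)$. We let $\tau_j$ be its exact standard deviation at $\hat\theta$, given the data, and we treat $\tau_j$ as known. Conditions 1 and 2 are assumed throughout.

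### 2.2 Flipping schemes

Let $W>0$ be a random variable with all moments finite, which is either constant or has a bounded density. We scale it so that $\mathbb EW^2=\mathbb EW=:\omega$. A *flipping scheme* consists of $W$, a number $c>0$, and measurable rules $p_N(u,w)\in[0,1]$. The rules may depend on $N$ and $n$, but not on the model or the data.

> **Algorithm 1: one iteration of a flipping scheme**
>
> 1. Draw a minibatch and set $U_j=\hat\partial_jg(\theta)/\tau_j$ for $j=1,\dots,d$.
> 2. Independently for each $j$, draw a copy $W_j$ of $W$ and set $z_j=cW_j/\tau_j$.
> 3. Independently for each $j$, let $b_j=1$ with probability $p_N(U_j,W_j)$, and let $b_j=-1$ otherwise.
> 4. Move each $\theta_j$ to $\theta_j+b_jz_j$.

Thus $c=\sigma_j\tau_j$ for the effective step-size $\sigma_j=\mathbb Ez_j^2/\mathbb Ez_j$. This is the size of the increment when $W$ is constant. Unless stated otherwise, $c$ does not depend on $N$.

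The three rules of Mauri and Zanella (2024) take the following form.

- Vanilla SGBD uses $p(u,w)=(1+e^{-cwu})^{-1}$.
- Extreme SGBD uses $p(u,w)=\mathbf 1(u>0)$.
- Corrected SGBD, here supplied with $\tau_j$, multiplies the vanilla exponent by $1.702/\sqrt{1.702^2-c^2w^2}$ when $cw<1.702$. Otherwise it uses the extreme rule.

**Definition 1 (Correct scheme).** A scheme is *correct* for a model if the following holds for almost every data sequence. The chain has an invariant distribution for all large $N$, and under every choice of invariant distributions,
$$\sqrt N(\theta-\hat\theta)\Rightarrow\mathcal N(0,J^{-1}).$$

## 3 NOISE TOLERANCE UNDER SUBSAMPLING

### 3.1 A criterion for correctness

Define the *response function* of a scheme by
$$f_N(u)=\frac{2}{c\,\omega}\,\mathbb E\big[W\{2p_N(u,W)-1\}\big],\qquad\text{so that}\qquad |f_N|\le \frac2c. \tag{1}$$
Given the minibatch, coordinate $j$ has mean increment $\frac12\mathbb E[z_j^2]\,\tau_jf_N(U_j)$. The Langevin drift therefore corresponds to $f(u)=u$, which a flipping scheme must imitate with a function bounded by $2/c$.

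We call a scheme *monotone* if every $f_N$ is non-decreasing. All three versions of SGBD are monotone. We use the following bounds, which hold automatically for monotone schemes with fixed $c$.

**Condition 3 (Response bounds).** For some $C$ and all large $N$, we have $c\le C$ and $|f_N(u)|\le C(1+|u|)$, and $f_N$ has total variation at most $N^C$. Here $c$ may depend on $N$.

Let $Z\sim\mathcal N(0,1)$, and let $\mathrm{He}_m$ be the monic Hermite polynomials orthogonal under $\phi$. Put
$$a_m=\mathbb E[f_N(Z)\mathrm{He}_m(Z)],\qquad B_j=\mathbb E[f_N(U_j)\mid\theta=\hat\theta],\qquad\varepsilon=\sqrt{n/N}.$$
The coefficient $a_1$ measures the restoring force. The vector $B$, computed given the data, is the spurious drift at the mode.

**Proposition 1 (Limit law).** *Under Condition 3, the following hold almost surely.*

*(a) Suppose that the scheme is monotone, $a_1\to\lambda>0$ and $B/\varepsilon\to\mu\in\mathbb R^d$. Then invariant distributions exist for large $N$, and under any choice of them*
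$$\sqrt N(\theta-\hat\theta)\Rightarrow\mathcal N\big((\lambda J)^{-1}\mu,\,(\lambda J)^{-1}\big).$$

*(b) Suppose that the scheme is correct, and that either it is monotone or $d=1$. Then $a_1\to1$ and $B=o(\varepsilon)$.*

A monotone scheme is therefore correct exactly when $a_1\to1$ and $B=o(\varepsilon)$. For an odd response function and symmetric noise, $B$ vanishes, so the second requirement does not appear in the Gaussian theory.

### 3.2 Bias of the existing schemes

**Proposition 2 (Displacement).** *Consider vanilla, corrected or extreme SGBD in the form of Algorithm 1, with any fixed $c>0$. Then $a_3<0<a_1$. Suppose that $n=o(\sqrt N)$. Almost surely, invariant distributions exist for large $N$, and under any choice of them*
$$n(\theta-\hat\theta)\longrightarrow\frac{a_3}{6a_1}J^{-1}\gamma\qquad\text{in probability.}$$
*If $\gamma\ne0$, their total variation distance from the posterior tends to one.*

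For extreme SGBD, $a_3/a_1=-1$. The proposition also holds for the clipped rule of Mensch et al. (2026) at fixed $c$, for which $W=1$ and $2p-1$ is $cu/2$ clipped to $[-1,1]$.

Vanilla SGBD can be repaired by shrinking its steps, and we can say exactly by how much.

**Corollary 1 (Step-size of vanilla SGBD).** *Let $\gamma\neq0$, and let $c=c_N$ satisfy $N^{-C}\le c_N\le C$ for some $C$. Vanilla SGBD is correct if and only if $c_N\to0$ and $c_N^2=o(n/\sqrt N)$.*

Over one pass through the data, that is $N/n$ iterations, the expected squared increments of a coordinate add up to order $c^2/N$. A correct vanilla chain thus needs many more than $\sqrt N/n$ passes before they add up to the posterior variance. A scheme with fixed $c$ needs order $c^{-2}$ passes. We now find the largest such $c$.

### 3.3 The staircase

Let $\xi_1,\dots,\xi_q$ be the zeros of $\mathrm{He}_q$. Let $w_1,\dots,w_q>0$ be the Gauss–Hermite weights, so that $\sum_iw_iQ(\xi_i)=\mathbb EQ(Z)$ for all polynomials $Q$ of degree at most $2q-1$. Define
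$$c_q^*=4\Big(\sum_{i=1}^q\frac{w_i}{\phi(\xi_i)}\Big)^{-1},\qquad p^{(q)}(u)=\frac12+\frac c8\sum_{i=1}^q\frac{w_i}{\phi(\xi_i)}\operatorname{sgn}(u-\xi_i). \tag{2}$$
The *quadrature rule* $p^{(q)}$ takes values in $[0,1]$ exactly when $c\le c_q^*$.

**Theorem 1 (Noise tolerance).** *Let $k\ge0$ be an integer and let $q=\max\{1,3k-1\}$.*

*(a) Suppose that $n^{2k}=O(N)$. There are finitely many regular models such that no monotone scheme with $c>c_q^*$ is correct for all of them. They depend only on $k$, and each is a well-specified one-parameter exponential family with bounded data.*

*(b) Suppose that $N=o(n^{2k+2})$. For every $c\le c_q^*$, the scheme with rule $p^{(q)}$ is correct for every regular model, in every fixed dimension.*

*Moreover, $c_q^*$ is strictly decreasing in $q$.*

For $n=\lfloor N^\beta\rfloor$ with $0<\beta<1$, both parts apply with $k=\lfloor1/(2\beta)\rfloor$. This gives the exact tolerance of monotone schemes.

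| Minibatch exponent | Nodes $q$ | Largest $\sigma\tau$ |
|---|---|---|
| $1/2<\beta<1$ | 1 | $4\phi(0)\approx1.596$ |
| $1/4<\beta\le1/2$ | 2 | $4\phi(1)\approx0.968$ |
| $1/6<\beta\le1/4$ | 5 | $0.536$ |
| $1/8<\beta\le1/6$ | 8 | $0.405$ |

On the top step, the optimal rule is extreme SGBD, up to its value at $u=0$. The constant of Mauri and Zanella is therefore attainable in the sense of Definition 1 when $\beta>1/2$.

On the second step, the optimal rule follows the sign of the minibatch gradient if $|\hat\partial_jg|>\tau_j$, and tosses a fair coin if $|\hat\partial_jg|<\tau_j$. This cancels the leading effect of skewness without estimating it.

The proof has two ingredients. First, a rule that works for all models must cancel each relevant term of the Edgeworth expansion separately. This forces its odd Hermite coefficients to approach those of $f(u)=u$ up to degree $2q-1$. Second, minimizing the range of a monotone function under these constraints is a moment problem. It is solved by Markov's extremal property of Gaussian quadrature (see Karlin and Studden, 1966).

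**Remark 1.** In the models of part (a), the law of the gradient noise does not depend on $\theta$. Evaluating $\tau$ at the current state would therefore change nothing. If misspecification is allowed, the models can also share one likelihood and differ only in $P$.

**Remark 2.** The bound depends on the rule knowing nothing about the noise beyond $\tau$. Let $d=1$, and suppose that the rule is also given an exact median $t_N$ of $U$ at $\hat\theta$. Take $p(u)=\frac12+\frac12\operatorname{sgn}(u-t_N)$ and $c=4\phi(0)$. Lemma 2 gives $t_N\to0$ and $B=O(1/N)$, and $a_1=\phi(t_N)/\phi(0)\to1$. Proposition 1 is proved for a fixed data sequence, so this oracle scheme is correct under Conditions 1 and 2 alone.

### 3.4 Non-monotone rules

The first drop and the decay to zero both persist without monotonicity.

**Proposition 3.** *Let $k\ge1$ and $n^{2k}=O(N)$. Suppose that a scheme with fixed $c$ satisfies Condition 3 and is correct for the models of Theorem 1(a). Then*
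$$c\le\min\Big\{1.03,\ \frac2{\sqrt{3k-2}}\Big\}.$$

On the second step, giving up monotonicity can thus increase the step-size by less than 7%.

## 4 CONCLUSION

Under subsampling, the noise tolerance of SGBD depends on the minibatch size as well as on the noise variance. For regular models and monotone functions of the standardized minibatch gradient, Theorem 1 determines this dependence and gives an optimal rule for every exponent $\beta\in(0,1)$.

The results are asymptotic and concern fixed dimension. The lower bounds do not cover schemes that use control variates, memory, or the individual gradients within a minibatch. We have not determined the exact tolerance of non-monotone rules, or the tolerance for lattice scores.

---

# Supplementary Materials

## A PROOFS AND ADDITIONAL LEMMAS

Lemmas 1 and 2 hold almost surely. After them, we fix a data sequence for which both hold, and all probabilities refer to the algorithm. We take $N$ large throughout. The positive constants $C$ and $\delta$ do not depend on $N$ or $\theta$, and may change from line to line.

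Let $s_j(\theta)^2$ be the empirical variance of the scores $\partial_j\ell(y_i,\theta)$, $i\le N$. Let $\kappa_{r,j}(\theta)$ be their standardized empirical cumulants, and write $s_j=s_j(\hat\theta)$. Define
$$V(\theta)=\frac{g(\hat\theta)-g(\theta)}N,\qquad x_j(\theta)=\frac{\partial_jg(\theta)}{\tau_j},\qquad\rho_j(\theta)=\frac{s_j(\theta)}{s_j}.$$
Then $\tau_j=Ns_j/\sqrt n$ and $x_j=-\sqrt n\,\partial_jV/s_j$. The variable $U_j$ has mean $x_j$ and variance $\rho_j^2$. When $\rho_j>0$ we write $U_j=x_j+\rho_jS_j$, where $S_j$ is a standardized sum of $n$ i.i.d. terms.

### A.1 Expansion of the drift

**Lemma 1.** *After shrinking $\Theta_0$, the following hold almost surely.*

*(a) The maximizer $\hat\theta$ exists, is unique and tends to $\theta_0$. Also $s_j\to1$ and $\kappa_{3,j}(\hat\theta)\to\gamma_j$.*

*(b) The functions $\nabla V$, $\nabla^2V$ and $\rho_j$ are bounded on $\mathbb R^d$. On $\Theta_0$ we have $s_j(\theta)\ge1/2$, and $\rho_j$ and each $\kappa_{r,j}$ are bounded and Lipschitz. All these bounds are uniform in $N$.*

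*(c) For every $M$, uniformly on $\{\|x(\theta)\|\le M\}$,*
$$\|\theta-\hat\theta\|\le C\|x\|/\sqrt n,\qquad x=-\sqrt n\,(J+o(1))(\theta-\hat\theta). \tag{3}$$

*(d) Under $\pi_N$, $\sqrt N(\theta-\hat\theta)\Rightarrow\mathcal N(0,J^{-1})$.*

*Proof.* By Condition 1(i) and the uniform law of large numbers, the empirical Hessian and all empirical moments of the score converge uniformly on $\Theta_0$ to continuous limits. We may therefore shrink $\Theta_0$ so that $-\nabla^2g/N\succeq J/2$ and $s_j(\theta)\ge1/2$ on it. Since $g$ is concave and $\nabla g(\theta_0)/N\to0$, part (a) follows.

The averages $N^{-1}\sum_iL(y_i)^r$ are bounded for each $r$. They control $\nabla V$, $\nabla^2V$, the empirical moments of the score, and the gradients of those moments. This gives (b).

Along any ray from $\hat\theta$, the derivative of $V$ at distance $t$ is non-decreasing in $t$, and is at least $\delta t$ inside $\Theta_0$. Hence, with $t=\|\theta-\hat\theta\|$,
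$$\|\nabla V(\theta)\|\ge\delta\min(t,1),\qquad V(\theta)\ge\delta\min(t^2,t). \tag{4}$$
The first bound gives the first part of (3). The second part follows by integrating the Hessian along the segment from $\hat\theta$ to $\theta$.

Finally, $NV(\hat\theta+v/\sqrt N)$ tends to $v^\top Jv/2$ and is at least $\delta\min(\|v\|^2,\|v\|)$. Dominated convergence gives (d). ∎

For a finitely supported sequence $\alpha=(\alpha_1,\alpha_2,\dots)$ of non-negative integers, put
$$|\alpha|=\sum_ii\alpha_i,\qquad m(\alpha)=\sum_i(i+2)\alpha_i,\qquad\kappa^\alpha=\prod_i\kappa_{i+2}^{\alpha_i},\qquad C_\alpha=\prod_i\frac1{\alpha_i!\,\{(i+2)!\}^{\alpha_i}}.$$
The Edgeworth density of order $R$ is $e_R\phi$, where
$$e_R(u;\kappa)=\sum_{|\alpha|\le R}n^{-|\alpha|/2}C_\alpha\kappa^\alpha\,\mathrm{He}_{m(\alpha)}(u).$$
A partition of $r\ge1$ can have any number of parts from $1$ to $r$. Therefore
$$\{m(\alpha):|\alpha|=r\}=\{r+2,r+4,\dots,3r\}. \tag{5}$$

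The next lemma is a uniform version of the bootstrap Edgeworth expansion (see Hall, 1992).

**Lemma 2.** *Almost surely, for every positive integer $K$ and all sufficiently large $R$,*
$$\sup_{\theta\in\Theta_0}\sup_{t}\Big|\Pr(S_j\le t)-\int_{-\infty}^te_R(u;\kappa_{\cdot,j}(\theta))\phi(u)\,du\Big|=O(N^{-K}).$$

*Proof.* Let $\chi$ be the characteristic function of one standardized summand, and let $\psi$ be the Fourier transform of $e_R\phi$. By Esseen's smoothing inequality (Petrov, 1975, Chapter V), the supremum over $t$ is at most
$$C\int_{|t|\le N^K}\frac{|\chi(t/\sqrt n)^n-\psi(t)|}{|t|}\,dt+CN^{-K}.$$

We use the following consequence of Petrov (1975, Chapter VI, Lemma 4). There are $t_0$ and $C$, depending only on $R$ and on a bound for the absolute moment of order $R+3$ of the summand, such that
$$|\chi(t/\sqrt n)^n-\psi(t)|\le Cn^{-(R+1)/2}|t|e^{-t^2/16}\qquad\text{for }|t|\le t_0\sqrt n .$$
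These moments are bounded uniformly in $N$ and $\theta\in\Theta_0$. So this range contributes $O(N^{-K})$ once $\zeta(R+1)\ge2K$.

For the remaining range, compare the empirical and population characteristic functions of $\partial_j\ell(y,\theta)$ on $\Theta_0\times[-2N^K,2N^K]$. Both are Lipschitz there with constant $O(N^K)$. A grid of mesh $N^{-K-1}$ has polynomially many points. Hoeffding's inequality and the Borel–Cantelli lemma then show that the difference tends to zero uniformly, almost surely.

Since $1/2\le s_j(\theta)\le C$, Condition 1(iii) gives $|\chi(t/\sqrt n)|\le1-\delta$ for $t_0\sqrt n\le|t|\le N^K$. Also $|\psi(t)|\le Ce^{-t^2/4}$. This range thus contributes $O(e^{-\delta n}\log N)=O(N^{-K})$. ∎

Write $D_j(\theta)=\mathbb E[f_N(U_j)\mid\theta]$, so that $B=D(\hat\theta)$. Write also $H(t)=\mathbb Ef_N(t+Z)$.

**Lemma 3.** *Under Condition 3, for every $R\ge0$,*
$$B_j=\sum_{|\alpha|\le R}n^{-|\alpha|/2}C_\alpha\,\kappa_{\cdot,j}(\hat\theta)^\alpha\,a_{m(\alpha)}+O\big(n^{-(R+1)/2}+N^{-1}\big). \tag{6}$$
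*For every $M$, uniformly on $\{\|x\|\le M\}$,*
$$D_j(\theta)=B_j+H(x_j)-H(0)+O\big(\|x\|/\sqrt n+N^{-1}\big), \tag{7}$$
*and $H(x_j)-H(0)=a_1x_j+O(x_j^2)$.*

*Proof.* The function $f_N$ is a constant plus a signed mixture of indicators of open or closed half-lines, of total mass at most $N^C$. Lemma 2 applies to both kinds of half-line, because the approximating distribution function is continuous. Taking $K\ge C+1$ and $R'\geq R$ large, we get
$$D_j(\theta)=G\big(x_j,\rho_j(\theta),\kappa_{\cdot,j}(\theta)\big)+O(N^{-1})$$
on $\Theta_0$, where
$$G(t,\rho,\kappa)=\int f_N(u)\,e_{R'}\Big(\frac{u-t}\rho;\kappa\Big)\phi\Big(\frac{u-t}\rho\Big)\frac{du}\rho .$$
At $\hat\theta$ we have $x_j=0$ and $\rho_j=1$. Each $a_m$ is bounded in $N$, so dropping the terms with $|\alpha|>R$ gives (6).

Since $|f_N(u)|\le C(1+|u|)$, we may differentiate under the integral. On compact sets with $\rho>0$, the first derivatives of $G$ and the function $H''$ are bounded uniformly in $N$. Moreover $\partial_tG(t,1,\kappa)=H'(t)+O(n^{-1/2})$ and $H'(0)=a_1$. By Lemma 1, $\rho_j$ and the cumulants change by $O(\|x\|/\sqrt n)$ between $\hat\theta$ and $\theta$. The remaining claims follow. ∎

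### A.2 Invariant distributions

Let $T$ be the transition operator, and let $\Delta_j=b_jz_j$ be the increment. By (1),
$$\mathbb E[\Delta_j\mid\theta]=\frac{c^2\omega}{2\tau_j}D_j(\theta),\qquad\mathbb E\Delta_j^2=\frac{c^2\omega}{\tau_j^2}. \tag{8}$$

**Lemma 4.** *Suppose that the scheme is monotone and satisfies Condition 3, that $B\to0$, and that $\liminf a_1>0$. Then invariant distributions exist for large $N$. Under any choice of them, $(\theta-\hat\theta)/(N^{-1/2}+\|B\|/\sqrt n)$ is tight.*

*Proof.* *Step 1: the response is non-degenerate.* By Cauchy–Schwarz,
$$a_1^2\le\mathbb E|f_N(Z)|\;\mathbb E[Z^2|f_N(Z)|],$$
so $\mathbb E|f_N(Z)|\ge\delta$. By (6), $a_0\to0$. Hence the positive and negative parts of $f_N(Z)$ both have mean bounded away from zero. Monotonicity gives
$$\mathbb Ef_N(Z)^+\le f_N(M_0)^++C\,\mathbb E[(1+|Z|)\mathbf 1(Z>M_0)],$$
and similarly for the negative part. So there are $M_0\ge1$ and $\delta_0>0$, independent of $N$, with $f_N(M_0)\ge\delta_0$ and $f_N(-M_0)\le-\delta_0$.

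*Step 2: drift far from the mode.* Let $x_j\ge2M_0$. By Chebyshev's inequality, the event $\{U_j<M_0\}$ has probability at most $C/x_j^2$. Off this event, $f_N(U_j)\ge\delta_0$. On it,
$$f_N(U_j)\ge f_N(U_j-x_j)\ge-C(1+|U_j-x_j|).$$
Cauchy–Schwarz gives $D_j\ge\delta_0-C/x_j$. The case $x_j\le-2M_0$ is symmetric, and $D_j$ is bounded when $|x_j|\le2M_0$. Thus $x\cdot D\ge\delta_0\|x\|-C$ everywhere. Fix $M$ so that $x\cdot D\ge1$ whenever $\|x\|\ge M$.

*Step 3: drift near the mode.* For $|t|\le M$,
$$H'(t)=\int\phi(u-t)\,df_N(u)\ge2\delta_0\,\phi(M+M_0).$$
By (7), $x\cdot D\ge\delta\|x\|^2-\|x\|(\|B\|+C/N)$ on $\{\|x\|\le M\}$. Put $\eta=\varepsilon+\|B\|$, which tends to zero. Combining the last bound with Step 2 gives, for all $\theta$,
$$x\cdot D\ge\delta\min(\|x\|^2,1)-C\eta^2 .$$
Since $\nabla^2V$ is bounded, Taylor's formula and (8) yield
$$TV-V\le\frac{c^2\omega}{2N}\big(C\varepsilon^2-x\cdot D\big)\le\frac{c^2\omega}{2N}\big(C\eta^2-\delta\min(\|x\|^2,1)\big). \tag{9}$$

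*Step 4: tightness.* By concavity of $t\mapsto t\wedge K$,
$$T(V\wedge K)-V\wedge K\le(TV-V)\mathbf 1(V<K).$$
Integrate against an invariant distribution, apply (9), and let $K\to\infty$. This gives $\mathbb E\min(\|x\|^2,1)\le C\eta^2$. So $x/\eta$ is tight, and (3) gives the stated tightness.

*Step 5: existence.* Fix a large $N$. By (9), $TV-V$ is below a negative constant outside the compact set $\{\|x\|\le1\}$. As $V$ is Lipschitz, it follows that $T(V^2)-V^2\le C_N-\delta_NV$ for some $C_N,\delta_N>0$. The averages $\nu_t=t^{-1}\sum_{i=1}^tT^i(\hat\theta,\cdot)$ therefore have $\sup_t\int V\,d\nu_t<\infty$, and they are tight by (4).

They also have uniformly bounded densities. The reference measure is Lebesgue measure if $W$ has a bounded density, and counting measure on a lattice if $W$ is constant. By the Dunford–Pettis theorem, a subsequence converges when tested against any bounded measurable function. Since $\|\nu_tT-\nu_t\|_{\rm TV}\le2/t$, the limit is invariant. ∎

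**Lemma 5.** *Assume Condition 3. Let $r=r_N\ge N^{-1/2}$ satisfy $\sqrt n\,r\to0$. Put $v=(\theta-\hat\theta)/r$ and $\mu_{N,j}=B_j/(s_j\sqrt n\,r)$. For $F\in C_c^\infty(\mathbb R^d)$, under any invariant distributions,*
$$\mathbb E\Big[Nr^2\,\nabla F(v)\cdot\big(\mu_N-a_1Jv+o(1)\big)+\sum_j\partial_j^2F(v)+\sum_{j\ne l}\Gamma_{jl}(\theta)\,\partial_j\partial_lF(v)\Big]\to0. \tag{10}$$
*The $o(1)$ is uniform on the support of $F$, and the $\Gamma_{jl}$ are uniformly bounded. If the scheme is monotone and $B\to0$, then $\Gamma_{jl}\to0$ uniformly on the support of $F$.*

*Proof.* Invariance gives $\mathbb E[F(v+\Delta/r)-F(v)]=0$. Expand to second order and multiply by $2r^2N^2/(c^2\omega n)$. The third-order remainder becomes $O(\sqrt n/(Nr))=O(\varepsilon)$.

By (8), the coefficient of $\partial_jF$ is $Nr^2D_j/(s_j\sqrt n\,r)$. On the support of $F$ we have $\|x\|\le C\sqrt n\,r\to0$. So (3) and Lemma 3 give
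$$D_j=B_j-a_1\sqrt n\,r\,(Jv)_j+o(\sqrt n\,r).$$

The coefficient of $\partial_j^2F$ is $s_j^{-2}\to1$. For $j\neq l$, the increments are independent given the minibatch. The coefficient of $\partial_j\partial_lF$ is therefore
$$\Gamma_{jl}=\frac{\omega}{s_js_l}\,\mathbb E[h_N(U_j)h_N(U_l)\mid\theta],\qquad h_N=\frac c2f_N\in[-1,1].$$
This proves (10).

For the last claim, take any sequence of states with $v$ bounded. Along it, $U\Rightarrow\mathcal N(0,I_d)$ by Lyapunov's central limit theorem and Condition 1(ii). By Helly's theorem, any subsequence has a further subsequence along which $h_N$ converges pointwise to a monotone function $h$. Monotonicity gives $h_N(u_N)\to h(u)$ whenever $u_N\to u$ and $h$ is continuous at $u$. Hence $\Gamma_{jl}\to\omega\{\mathbb Eh(Z)\}^2$, and $\mathbb Eh(Z)=\lim cB_j/2=0$. ∎

### A.3 Proof of Proposition 1

Take $r=N^{-1/2}$ in Lemma 5.

(a) By Lemma 4, invariant distributions exist and $v$ is tight. By (10), every limit law satisfies
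$$\mathbb E\Big[\nabla F(v)\cdot(\mu-\lambda Jv)+\sum_j\partial_j^2F(v)\Big]=0\qquad\text{for all }F\in C_c^\infty. \tag{11}$$
The identity extends to Schwartz functions by truncation. The operator in (11) generates an Ornstein–Uhlenbeck semigroup, which preserves the Schwartz class. The limit law is thus invariant for this semigroup, and so equals $\mathcal N((\lambda J)^{-1}\mu,(\lambda J)^{-1})$.

(b) Choose smooth truncations $F_1,\dots,F_d$ of the coordinate functions such that the matrix $(\mathbb E\,\partial_jF_i)$ is invertible under $\mathcal N(0,J^{-1})$. By correctness, the corresponding matrices under the invariant distributions converge to it. All terms of (10) that do not involve $\mu_N$ are bounded, so $\mu_N$ is bounded. In particular $B\to0$, and the terms involving $\Gamma$ either vanish in the limit or are absent.

Every limit point $(\mu,\lambda)$ of $(\mu_N,a_1)$ therefore satisfies (11) with $v\sim\mathcal N(0,J^{-1})$. By truncation we may take $F=v_j$, which gives $\mu_j=0$. Taking $F=\|v\|^2/2$ then gives $\lambda=1$. ∎

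### A.4 Proof of Proposition 2

For each of the three rules, $f_N$ does not depend on $N$. Off the origin, it is a positive mixture of the functions $\operatorname{sgn}(u)$ and $\tanh(tu)$ with $t>0$. Hence $a_0=0$ and $a_1>0$.

The third Hermite coefficient of $\operatorname{sgn}$ is $-2\phi(0)$. That of $\tanh(tu)$ is $t\,\mathbb E[(Z^2-1)\operatorname{sech}^2(tZ)]$. This is negative, being the covariance of $Z^2$ with a non-constant, non-increasing function of $Z^2$. So $a_3<0$. The same argument covers the clipped linear rule.

By (6) with $R=1$, $\sqrt nB\to a_3\gamma/6$. Lemma 4 gives existence of invariant distributions and tightness of $v=n(\theta-\hat\theta)$. Apply Lemma 5 with $r=1/n$, and divide (10) by $Nr^2\to\infty$. With $v^*=a_3J^{-1}\gamma/(6a_1)$, every limit law satisfies
$$\mathbb E[\nabla F(v)\cdot J(v-v^*)]=0\qquad\text{for all }F\in C_c^\infty .$$
Take $F(v)=\chi(\|v-v^*\|^2)$, where $\chi$ is smooth, $\chi'<0$ on $[0,K)$ and $\chi=0$ on $[K,\infty)$. The integrand is negative on $\{0<\|v-v^*\|^2<K\}$ and zero elsewhere. Since $K$ is arbitrary, $v=v^*$ almost surely under the limit law.

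Under the posterior, $n(\theta-\hat\theta)\to0$ in probability by Lemma 1(d). If $\gamma\ne0$ then $v^*\ne0$, so the total variation distance tends to one. ∎

### A.5 Proof of Corollary 1

Here $f_N(u)=\frac2{c\omega}\mathbb E[W\tanh(cWu/2)]$. This function is monotone, is bounded in absolute value by $|u|$, and has total variation $4/c$. So Condition 3 holds.

We have $a_1=\mathbb E[W^2\operatorname{sech}^2(cWZ/2)]/\omega$. This is continuous in $c$ and equals one only at $c=0$. Thus $a_1\to1$ if and only if $c_N\to0$.

Suppose that $c_N\to0$. The bound $|\tanh t-t+t^3/3|\le C|t|^5$ gives
$$f_N(u)=u-\frac{\mathbb EW^4}{12\,\omega}\,c^2u^3+O(c^4|u|^5).$$
Hence $a_0=0$, $a_3=-c^2\,\mathbb EW^4/(2\omega)+O(c^4)$, and $a_m=O(c^2)$ for each $m\ge2$. Taking $R$ large in (6),
$$B_j=-\frac{\mathbb EW^4}{12\,\omega}\,\frac{c^2}{\sqrt n}\,(\gamma_j+o(1))+O(N^{-1}).$$
Since $\gamma\ne0$ and $N^{-1}=o(\varepsilon)$, we have $B=o(\varepsilon)$ if and only if $c^2=o(n/\sqrt N)$. Proposition 1 completes the proof. ∎

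### A.6 Proof of Theorem 1

The following lemma does not use monotonicity.

**Lemma 6.** *Let $n^{2k}=O(N)$ and $q=\max\{1,3k-1\}$. There are finitely many models, as described in Theorem 1(a), with the following property. If a scheme satisfying Condition 3 is correct for all of them, then*
$$a_1\to1,\qquad a_m\to0\quad\text{for all odd }m\text{ with }3\le m\le2q-1. \tag{12}$$

*Proof.* Let $P$ have a density on $[-\sqrt3,\sqrt3]$, with mean $0$ and variance $1$. Put
$$\ell(y,\theta)=\theta y-\log\mathbb E_Pe^{\theta y}.$$
This model is well specified, with $\theta_0=0$ and $J=1$. Condition 1(i) holds because the support is bounded. Condition 1(iii) holds because the score is a translate of $y$, which has a density. The quantities $\kappa_r(\theta)$ are the standardized sample cumulants of $y_1,\dots,y_N$, and converge almost surely to the cumulants of $P$.

Proposition 1(b), applied to any such model, gives $a_1\to1$. This settles the case $k=0$. Let $k\ge1$.

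Let $L_m$ be the orthogonal polynomials of the uniform law on $[-\sqrt3,\sqrt3]$. Multiply the uniform density by $1+\sum_{m=3}^{2k+1}t_mL_m(y)$. For small $t$, the result is a density with mean $0$ and variance $1$. The map from $t$ to the moments of orders $3,\dots,2k+1$ is affine, triangular and invertible. The map from these moments to the cumulants is a triangular homeomorphism. So the attainable vectors $(\kappa_3,\dots,\kappa_{2k+1})$ contain an open set.

Let $\mathcal A=\{\alpha:|\alpha|\le2k-1\}$. The monomials $\kappa^\alpha$, $\alpha\in\mathcal A$, are linearly independent on that open set. We can therefore choose laws $P_1,\dots,P_{\#\mathcal A}$ for which the square matrix $(\kappa(P_i)^\alpha)_{i,\alpha}$ is invertible. These laws define our models.

Fix a typical data sequence for each model. Let $\mathsf M_N$ be the same matrix formed from the sample cumulants, so that $\mathsf M_N^{-1}$ is bounded. The vector
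$$\mathsf u_N=\big(n^{-|\alpha|/2}C_\alpha\,a_{m(\alpha)}\big)_{\alpha\in\mathcal A}$$
depends on the scheme but not on the model.

Since $n^{2k}=O(N)$, we have $\varepsilon=O(n^{-(2k-1)/2})$. Proposition 1(b) and (6) with $R=2k-1$ then give $\mathsf M_N\mathsf u_N=o(n^{-(2k-1)/2})$. Hence $\mathsf u_N=o(n^{-(2k-1)/2})$, and so $a_{m(\alpha)}\to0$ for every $\alpha\in\mathcal A$.

By (5), the orders $|\alpha|=1,3,\dots,2k-1$ together produce every odd $m$ from $3$ to $6k-3=2q-1$. ∎

The proof is unchanged if every model uses the likelihood built from the uniform law, as claimed in Remark 1.

For bounded monotone $f_N$ and $m\ge1$, integration by parts gives
$$a_m=\int\mathrm{He}_{m-1}(u)\,\phi(u)\,df_N(u). \tag{13}$$

*Proof of part (a).* Suppose that a monotone scheme is correct for the models of Lemma 6. Let $Q$ be the polynomial of degree at most $2q-1$ that agrees with $1/\phi$, in value and first derivative, at $\xi_1,\dots,\xi_q$. The nodes are symmetric and $1/\phi$ is even, so $Q$ is even by uniqueness.

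The remainder formula for Hermite interpolation gives, for some $t=t(u)$,
$$\frac1{\phi(u)}-Q(u)=\frac{(1/\phi)^{(2q)}(t)}{(2q)!}\,\mathrm{He}_q(u)^2\ge0. \tag{14}$$
The inequality holds because all even derivatives of $e^{u^2/2}$ are strictly positive.

Expand $Q=\sum_{i=0}^{q-1}Q_i\,\mathrm{He}_{2i}$, where $Q_0=\mathbb EQ(Z)$. The measure $df_N$ is non-negative and has mass at most $4/c$. By (12), (13) and (14),
$$\frac4c\ \ge\int Q\,\phi\,df_N=\sum_{i=0}^{q-1}Q_i\,a_{2i+1}\ \longrightarrow\ \mathbb EQ(Z)=\sum_{i=1}^q\frac{w_i}{\phi(\xi_i)}=\frac4{c_q^*}.$$
Thus $c\le c_q^*$. ∎

*Proof of part (b).* The response function of (2) is
$$f(u)=\frac12\sum_{i=1}^q\frac{w_i}{\phi(\xi_i)}\operatorname{sgn}(u-\xi_i).$$
It is bounded, monotone and odd, so $a_m=0$ for even $m$. By (13) and exactness of the quadrature, for $1\le m\le2q$,
$$a_m=\sum_iw_i\,\mathrm{He}_{m-1}(\xi_i)=\mathbf 1(m=1).$$

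Apply (6) with $R=2k$. If $|\alpha|$ is even, then $m(\alpha)$ is even. If $|\alpha|$ is odd, then $3\le m(\alpha)\le6k-3\le2q-1$ by (5). Every term in the sum therefore vanishes, and
$$B=O\big(n^{-(2k+1)/2}+N^{-1}\big).$$
This is $o(\varepsilon)$ because $N=o(n^{2k+2})$. Proposition 1(a), with $\lambda=1$ and $\mu=0$, shows that the scheme is correct. ∎

*Proof that $c_q^*$ decreases.* Apply the quadrature with $q+1$ nodes to (14). It integrates $Q$ exactly, and at least one of its nodes is not a zero of $\mathrm{He}_q$. Hence $4/c_{q+1}^*>\mathbb EQ(Z)=4/c_q^*$. ∎

### A.7 Proof of Proposition 3

Here $q=3k-1\ge2$. Let $A$ be an odd polynomial of degree at most $2q-1$. Lemma 6 gives $\mathbb E[f_N(Z)A(Z)]\to\mathbb E[ZA(Z)]$. Since $|f_N|\le2/c$,
$$c\,\mathbb E[ZA(Z)]\le2\,\mathbb E|A(Z)|. \tag{15}$$

First take $A(u)=u^3-\frac25u$, for which $\mathbb E[ZA(Z)]=13/5$. From $\int_t^\infty A\phi=(t^2+\frac85)\phi(t)$ we obtain
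$$\mathbb E|A(Z)|=2\phi(0)\Big(4e^{-1/5}-\frac85\Big)<1.337 .$$
So (15) gives $c<1.03$.

Next let $\xi$ be the largest zero of $\mathrm{He}_q$, and put $Q(u)=\mathrm{He}_q(u)/(u-\xi)$. Orthogonality gives
$$\mathbb E[(Z-\xi)Q(Z)^2]=\mathbb E[\mathrm{He}_q(Z)Q(Z)]=0.$$
Take $A(u)=Q(u)^2-Q(-u)^2$. Then $\mathbb E[ZA(Z)]=2\xi\,\mathbb EQ(Z)^2$ and $\mathbb E|A(Z)|\le2\,\mathbb EQ(Z)^2$. So (15) gives $c\le2/\xi$.

Finally, $\mathrm{He}_q(u)=u^q-\binom q2u^{q-2}+\cdots$ implies $\sum_i\xi_i^2=q(q-1)$. The zeros are symmetric, so $\xi^2\ge q-1=3k-2$. ∎
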